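# The log n / log log n Query Threshold for Concave Extensions of Sums of Concave over Modular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sums of concave over modular functions (SCMs) can be maximized by optimizing their concave extension and rounding. Lv, Wang, Xu and Yang carry out the first step with $O(n^{1/2}\varepsilon^{-1/2})$ value and gradient queries when the extension is smooth. We determine how far the dependence on $n$ can be reduced. For a cardinality budget $k$, put $N=n/k$ and $\ell(N)=\ln N/\ln\ln N$. Every constant-factor approximation needs $(1-o(1))\ell(N)$ exact queries. This holds for deterministic algorithms at every $k$, and for randomized algorithms that query the unit cube when $k\ge N^{\Omega(1)}$. The leading constant is optimal: $(1+o(1))\ell(N)$ queries give a $1/6$-approximate maximizer of the extension of any SCM, and $\varepsilon^{-O(1)}\ell(N)$ queries give a $(1-\varepsilon)$-approximate one. Both algorithms extend to a knapsack constraint. When $k$ is large enough in terms of $N$ and $\varepsilon$, we also prove a lower bound of $\Omega(\varepsilon^{-1/2}\ell(N))$ for ratio $1-\varepsilon$.

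## 1 Introduction

Many submodular objectives in machine learning, including coverage and feature-based functions, are SCMs. An SCM is a network with one hidden layer, nonnegative weights and concave activations. On fractional inputs the same network computes a concave extension $F$, and backpropagation computes its gradient. The cost of a relax-and-round method is therefore naturally measured by the number of these evaluations.

Karimi et al. (2017) used this approach for coverage functions, and Bai et al. (2018) extended it to deep submodular functions with $O(n^2/\varepsilon^2)$ iterations. Lv et al. (2026) reduced the count to $O(n^{1/2}\varepsilon^{-1/2})$ for smooth SCMs, treating the smoothness and the optimum as constants. Fahrbach et al. (2026) accelerated concave coverage by smoothing. For the ratio $1-1/e-\varepsilon$, parallel methods for DR-submodular functions need only polylogarithmically many gradient rounds (Ene et al., 2019). Table 1 compares the bounds for concave extensions.

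Existing lower bounds do not show that the count must grow with $n$ at all. Balkanski & Singer (2018) proved that general submodular maximization needs $\Omega(\log n/\log\log n)$ rounds of value queries, and Li et al. (2020) refined their layered construction. Neither result concerns SCMs or gradients of a concave extension. The bounds of Kuhn et al. (2016) for covering problems restrict communication in a network. Diakonikolas & Kornowski (2026) proved that packing and covering programs need $\Omega(\varepsilon^{-1}\log(1/\varepsilon))$ matrix–vector products, which is a constant at fixed accuracy.

**Table 1:** Query counts for maximizing the concave extension. For a knapsack, $N\le n$ is the total cost divided by the budget.

| Source | Setting | Ratio | Queries |
|---|---|---|---|
| Bai et al. (2018) | Deep submodular, matroid | $1-\varepsilon$ | $O(n^2\varepsilon^{-2})$ |
| Lv et al. (2026) | Smooth SCM; cardinality, knapsack, partition matroid | $1-\varepsilon$ | $O(n^{1/2}\varepsilon^{-1/2})$ |
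| Fahrbach et al. (2026) | Concave coverage, cardinality, smoothed gradients | $1-\varepsilon$ | $O(n\varepsilon^{-1}\sqrt{\log n})$ |
| **Theorem 1** | SCM, cardinality; deterministic, or randomized with $k\ge N^{\Omega(1)}$ | Any constant | $\ge(1-o(1))\ell(N)$ |
| **Theorem 2** | Smooth SCM, cardinality; randomized, large $k$ | $1-\varepsilon$ | $\Omega(\varepsilon^{-1/2}\ell(N))$ |
| **Theorem 3(a)** | Any SCM; cardinality, knapsack | $1/6$ | $\le(1+o(1))\ell(N)$ |
| **Theorem 3(b)** | Any SCM; cardinality, knapsack | $1-\varepsilon$ | $\varepsilon^{-O(1)}\ell(N)$ |

We show that, at fixed accuracy, the factor $n^{1/2}$ can be lowered to $\log n/\log\log n$ and no further. The difficulty in the lower bound is that an SCM is a plain sum with nonnegative weights. It has no outer maximum that could switch hidden terms off, and a single exact gradient contains $n$ real numbers. We make the hidden terms cancel in a telescoping sum, so that each query uncovers about one term. Against randomized algorithms, we also hide the points where the activations bend. The resulting instances lie in the regime where the approximation guarantee of Lv et al. tends to $1-\varepsilon$.

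## 2 Background and Problem Setup

**Definition 1 (SCM).** For each $i$ in a finite set $V$, let $\mathbf m_i\in\mathbb R^n_{\ge0}$, and let $\phi_i$ be continuous, concave and nondecreasing on $\mathbb R_{\ge0}$, with $\phi_i(0)=0$. The SCM $f$ and its concave extension $F$ are
$$F(\mathbf x)=\sum_{i\in V}\phi_i(\mathbf m_i\cdot\mathbf x),\qquad f(S)=F(\mathbf 1_S).$$
The *weight ratio* is $\rho=\min_i(\min_jm_{ij}/\max_jm_{ij})$.

As in Lv et al., gradients use right derivatives: $\nabla_jF(\mathbf x)=\sum_im_{ij}\phi'_{i+}(\mathbf m_i\cdot\mathbf x)$, with $0\cdot\infty=0$. This is a nonnegative supergradient, and it is coordinatewise nonincreasing in $\mathbf x$. We also use the standard inequalities
$$F(\mathbf x+\mathbf y)\le F(\mathbf x)+F(\mathbf y),\qquad \nabla F(\mathbf x)\cdot\mathbf x\le F(\mathbf x),\qquad F(\lambda\mathbf x)\ge\lambda F(\mathbf x)\quad(0\le\lambda\le1).$$

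We scale the budget to one. Given costs $c_j\in(0,1]$, let
$$\mathcal P=\{\mathbf x\in[0,1]^n:\mathbf c\cdot\mathbf x\le1\},\qquad \mathrm{OPT}=\max_{\mathcal P}F,\qquad N=\sum_jc_j.$$
A cardinality constraint has $c_j=1/k$ and $N=n/k$. We assume $N\ge16$, and $o(1)$ refers to $N\to\infty$.

**Definition 2 (Queries and passes).** A *query* submits $\mathbf x\in[0,1]^n$ and receives $F(\mathbf x)$ and $\nabla F(\mathbf x)$ exactly. The algorithm knows the constraint and has no other access to $F$.

In the stronger *pass* model, the activations are known and only the matrix $W$ with rows $\mathbf m_i$ is hidden. A pass submits any $\mathbf x\in\mathbb R^n$ and receives $W\mathbf x$, then submits any $\mathbf y\in\mathbb R^V$ and receives $W^\top\mathbf y$. One pass can simulate one query.

Counts are worst-case, and computation between calls is unrestricted. The output is a point $\hat{\mathbf x}\in\mathcal P$, which may be the indicator of a set.

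## 3 Query Complexity of SCM Maximization

**A Telescoping Instance.** Take $\beta\ge2$ and vectors $\mathbf 1=\mathbf z_0\ge\mathbf z_1\ge\dots\ge\mathbf z_T\ge\mathbf 0$. They represent nested sets that shrink by a factor $\beta$ at each level. Take $a>0$ and positive numbers $\pi_1,\dots,\pi_T$ with sum one. Write $\Pi_t=\sum_{s\ge t}\pi_s$, set $\mathbf v_{T+1}=\mathbf 0$, and define
$$\mathbf v_t=\frac{\beta\mathbf z_t-\mathbf z_{t-1}}{\beta-1},\qquad \mathbf m_t=\mathbf 1+\frac a{\pi_t}\big(\Pi_t\mathbf v_t-\Pi_{t+1}\mathbf v_{t+1}\big).\tag{1}$$
Every tail of the weights telescopes:
$$\sum_{s\ge t}\pi_s\mathbf m_s=\Pi_t(\mathbf 1+a\mathbf v_t).\tag{2}$$
The entries of $\mathbf v_t$ lie in $[-1/(\beta-1),1]$. For $t<T$,
$$(\beta-1)(\mathbf v_t-\mathbf v_{t+1})=\beta(\mathbf z_t-\mathbf z_{t+1})-(\mathbf z_{t-1}-\mathbf z_t)\ge-\mathbf 1.$$
The bracket in (1) equals $\Pi_{t+1}(\mathbf v_t-\mathbf v_{t+1})+\pi_t\mathbf v_t$, so
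$$\mathbf m_t\ge\Big(1-\frac a{\pi_t(\beta-1)}\Big)\mathbf 1.\tag{3}$$
The *core* is the set of items on which $\mathbf z_T$ equals one. On the core, every $\mathbf v_t$ equals $1$ and every $\mathbf m_t$ equals $1+a$.

Suppose a query is orthogonal to $\mathbf v_t,\dots,\mathbf v_T$. Then the terms $s\ge t$ have a common argument, and with a common activation they have a common slope. By (2), they reveal only $\mathbf v_t$. By (3), a value of $\beta$ somewhat larger than $T$ keeps all weights positive, so $N\approx T^T$ accommodates $T$ levels.

**Theorem 1.** *Fix $\zeta\in(0,1)$. Consider a cardinality constraint with $N=n/k$ sufficiently large in terms of $\zeta$, and put $\alpha=(\ln N)^{-\zeta/4}$.*

*(a) For every deterministic algorithm making at most $(1-\zeta)\ell(N)$ passes, there is an SCM with activations $\min\{u,1\}$ on which*
$$F(\hat{\mathbf x})\le3\alpha\max_{|S|\le k}f(S)\qquad\text{and}\qquad \min_i(W\hat{\mathbf x})_i\le\alpha\max_{\mathbf x\in\mathcal P}\min_i(W\mathbf x)_i.$$

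*(b) Suppose $k\ge N^\zeta$. For every randomized algorithm making at most $(1-\zeta)\ell(N)$ queries, there is an SCM on which*
$$\mathbb E F(\hat{\mathbf x})\le10\alpha\max_{|S|\le k}f(S).$$
*This SCM has $|V|\le\ln N$, $\rho\ge(\ln N)^{-2}$ and $\mathrm{OPT}\in[1/2,1]$. Its gradient has Lipschitz constant at most $N^{1+o(1)}/k$.*

With $k=1$, part (a) also shows that deterministic constant-factor approximation of covering linear programs needs $(1-o(1))\ell(n)$ passes. Joining several chains in series gives a bound that grows with the accuracy.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Consider a cardinality constraint, and let $0<\varepsilon\le1/120$, $N\ge C$ and $k\ge N\exp(C\varepsilon^{-1/2}\ell(N))$. Suppose a randomized algorithm achieves $\mathbb EF(\hat{\mathbf x})\ge(1-\varepsilon)\mathrm{OPT}$ for all SCMs with a $1$-Lipschitz gradient and $\mathrm{OPT}\in[1/2,1]$. Then it makes at least $c\,\varepsilon^{-1/2}\ell(N)$ queries.*

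For $k=\lceil n^{2/3}\rceil$, this gives $\Omega(\varepsilon^{-1/2}\ell(n))$ whenever $C'/(\ln\ln n)^2\le\varepsilon\le1/120$, for an absolute constant $C'$.

**Long and Short Steps.** Algorithm 1 buys coordinates whose gradient per unit cost is at least a price $\tau$. Each coordinate has a rate $d_j$, which is multiplied by $K$ after a successful long step. When long steps keep failing, repeated short steps drive the gradient down.

This alternation is adapted from the distributed vertex cover algorithm of Bar-Yehuda et al. (2017). In their setting each variable meets two constraints. Here an item may occur in any number of terms, and we average over those terms.

---

**Algorithm 1** Sweep

---

**Require:** $F$, start $\mathbf x^{\rm in}\in[0,1]^n$, price $\tau\ge0$, $\eta\in(0,1/2]$, $K\ge2$, integer $b\ge1$.

1. Set $H=\lceil\log_KN\rceil$, $P=\lceil H/b\rceil+\lceil4K/\eta^3\rceil$, $\mathbf x=\mathbf x^{\rm in}$ and $A=[n]$. Throughout the run, remove $j$ from $A$ as soon as $x_j\ge1-\eta$.
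2. For each $j\in A$, set $d_j=\eta^2K^{-H}$ and add $\eta K^{-H}$ to $x_j$.
3. Run $P$ phases. Each phase consists of $b$ *long* steps followed by one *short* step. In each step:
   - For $j\in A$, set $s_j=Kd_j/\eta$ if the step is long and $s_j=d_j$ if it is short. For $j\notin A$, set $s_j=0$.
   - Query $\mathbf g=\nabla F(\mathbf x+\mathbf s)$, and process the items $j\in A$ one at a time.
   - If $g_j\ge\tau c_j$, *accept* $j$: add $s_j$ to $x_j$ and, in a long step, set $d_j\leftarrow\min\{Kd_j,\eta^2/K\}$.
   - Otherwise *reject* $j$. In a short step, also remove $j$ from $A$.
4. **Return** $\mathbf x^{\rm out}=\mathbf x$.

---

**Lemma 1.** *Algorithm 1 makes $(b+1)P$ queries, all its points lie in $[0,1]^n$, and line 2 adds cost at most $\eta$. The following statements hold even if the price is raised during the run.*

*(a) Accepting $j$ at price $\tau$ increases $F$ by at least $s_j\max\{\tau c_j,\nabla_jF(\mathbf x^{\rm out})\}$.*

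*(b) If $\tau$ is the final price, every $j$ satisfies $x_j^{\rm out}\ge1-\eta$ or $\nabla_jF((1+\eta)\mathbf x^{\rm out})\le(1+\eta)\tau c_j$.*

One sweep with a rising price gives a constant ratio. Repeatedly shrinking the solution and sweeping again gives any ratio below one.

**Theorem 3.** *For every SCM under a cardinality or knapsack constraint, deterministic algorithms find*

*(a) a point $\hat{\mathbf x}\in\mathcal P$ with $F(\hat{\mathbf x})\ge\mathrm{OPT}/6$, using $(1+o(1))\ell(N)$ queries;*

*(b) for any $\varepsilon\in(0,1/2]$, a point $\hat{\mathbf x}\in\mathcal P$ with $F(\hat{\mathbf x})\ge(1-\varepsilon)\mathrm{OPT}$, using $\varepsilon^{-O(1)}\ell(N)$ queries.*

*Neither algorithm needs smoothness or an estimate of $\mathrm{OPT}$.*

**Randomized Rounding.** When rounding loses little, the threshold carries over to sets.

**Corollary 1.** *Fix $\kappa,r\in(0,1)$ and let $k=\lceil n^\kappa\rceil$. Consider SCMs with $|V|\le n$ and $\rho\ge(\ln n)^{-2}$. The randomized query complexity of finding a set of size at most $k$ with expected value at least $r\max_{|S|\le k}f(S)$ is $\Theta(\ell(n))$. For $r<1/6$, it is $(1-\kappa+o(1))\ell(n)$.*

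*Proof.* We have $\ell(N)=(1-\kappa+o(1))\ell(n)$. Theorem 1(b), with $\zeta$ arbitrarily small, gives the lower bounds.

For the upper bounds, increase the point from Theorem 3 until its coordinates sum to $k$. Then apply randomized pipage rounding, which uses no queries and has expected value at least that of the multilinear extension (Calinescu et al., 2011). By Lemma 1 of Lv et al., which is due to Bai et al., this value is at least $(1-\eta)(1-|V|e^{-\eta^2\rho k/2})F(\hat{\mathbf x})$ for every $\eta\in[0,1]$. For $\eta=1/\ln n$, the factor is $1-o(1)$. □

The lower bounds apply to all three constraints of Lv et al., since each includes cardinality as a special case. We do not prove a matching upper bound for general partition matroids. The optimal power of $1/\varepsilon$ also remains open, and the power in Theorem 3(b) is large.

## Appendix A: Proof of Theorem 1

Shrinking layers are used by Balkanski & Singer (2018), and differences between adjacent layers by Li et al. (2020). Resisting oracles and hiding in nested intervals go back to Nemirovski & Yudin (1983).

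For both parts, apply (1) with
$$T=\lfloor(1-\zeta/2)\ell(N)\rfloor,\quad \beta=1+\frac{2T}{\alpha^2},\quad a=\frac1\alpha,\quad \pi_T=1-\alpha,\quad \pi_t=\frac{\alpha}{T-1}\ \ (t<T).\tag{4}$$
By (1) and (3), the entries of each $\mathbf m_t$ lie in $[1/2,3T/\alpha^2]$. For large $N$ we have $\beta\le(\ln N)^{1+\zeta/2}$, and
$$\beta^T\le N^{1-\zeta^2/4},\qquad (1-\zeta)\ell(N)\le(1-\zeta/2)T\le T-1.\tag{5}$$

### Deterministic algorithms

Let $M=\lceil T(T+1)/\alpha\rceil$. We construct the $\mathbf z_t$ together with vectors $\mathbf 1=\mathbf p_1\ge\dots\ge\mathbf p_T\ge\mathbf p_{T+1}=\mathbf 0$ in $\mathbb R^M$. The instance is
$$U=\sum_{t=1}^T(\mathbf p_t-\mathbf p_{t+1})\mathbf m_t^\top,\qquad W=\frac U{k(1+a)},\qquad F(\mathbf x)=\sum_{i=1}^M\min\{(W\mathbf x)_i,1\}.$$
Each row of $U$ is a convex combination of the $\mathbf m_t$, so this is an SCM.

We may assume that there are exactly $T-1$ passes $(\mathbf x_t,\mathbf y_t)$. Write $\mathbf x_T$ for the output.

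- Once $\mathbf x_t$ is announced, choose $\mathbf z_t$ to be a vertex of
$$\{\mathbf z:\mathbf 0\le\mathbf z\le\mathbf z_{t-1},\ \ \beta\mathbf z-\mathbf z_{t-1}\perp\mathbf 1,\mathbf x_1,\dots,\mathbf x_t\}.$$
- Once $\mathbf y_t$ is announced, choose $\mathbf p_{t+1}$ to be a vertex of
$$\{\mathbf p:\mathbf 0\le\mathbf p\le\mathbf p_t,\ \ \Pi_t\mathbf p-\Pi_{t+1}\mathbf p_t\perp\mathbf 1,\mathbf y_1,\dots,\mathbf y_t\}.$$

These polytopes contain $\mathbf z_{t-1}/\beta$ and $\Pi_{t+1}\mathbf p_t/\Pi_t$, respectively, so they are nonempty. For all $s\ge t$, the choices ensure that $\mathbf v_s\cdot\mathbf x_t=0$ and $\mathbf p_s\cdot\mathbf y_t=(\Pi_s/\Pi_t)\,\mathbf p_t\cdot\mathbf y_t$. Using (2), we obtain
$$U\mathbf x_t=\sum_{s<t}(\mathbf m_s\cdot\mathbf x_t)(\mathbf p_s-\mathbf p_{s+1})+(\mathbf 1\cdot\mathbf x_t)\mathbf p_t,$$
$$U^\top\mathbf y_t=\sum_{s<t}\big((\mathbf p_s-\mathbf p_{s+1})\cdot\mathbf y_t\big)\mathbf m_s+(\mathbf p_t\cdot\mathbf y_t)(\mathbf 1+a\mathbf v_t).$$
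The right sides involve only vectors that have already been chosen. Every pass can therefore be answered consistently with the final matrix.

Each chosen vertex has at most $t+1$ coordinates strictly between their bounds. Hence $\mathbf z_T$ and $\mathbf p_T$ each have at most $T(T+1)$ entries outside $\{0,1\}$.

By (5), the core has at least $n\beta^{-T}-T(T+1)\ge k$ items. Any set $S$ of $k$ core items satisfies $W\mathbf 1_S=\mathbf 1$, so $f(S)=M$.

The entries of $\mathbf p_T$ sum to $(1-\alpha)M$, so at least $(1-2\alpha)M$ rows of $U$ equal $\mathbf m_T=\mathbf 1+a\mathbf v_T$. Since $\mathbf v_T\cdot\mathbf x_T=0$, these rows have $(W\mathbf x_T)_i\le1/(1+a)\le\alpha$. Both claims of part (a) follow. □

### Randomized algorithms

We prove a lemma that also covers Theorem 2. Let $T=JD$ with $\beta^D\le N/4$, and fix $J$ disjoint blocks of $\lfloor n/J\rfloor$ items. In each block, form a chain of $D$ nested subsets. Start from the whole block and, at each level, keep every remaining item independently with probability $1/\beta$.

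The first formula in (1), with $\mathbf z_0$ the indicator of the block, gives $D$ vectors supported on that block. List them block by block as $\mathbf v_1,\dots,\mathbf v_T$, and define $\mathbf m_t$ by the second formula. Identity (2) still holds. Given the first $t-1$ levels, the coordinates of $\mathbf v_t$ are independent, have mean zero and lie in $[-1,1]$.

For $\xi\in(0,1/2]$ and $\gamma\in(0,1/2]$, put
$$\sigma=\frac1{1+a/J},\qquad R=12\cdot4^{1/\xi},\qquad h_t=\gamma R^{-t},$$
$$\mu=\min\{1,\min_t\pi_t/a\},\qquad k_0=\frac{16T^2}{\gamma\mu^2h_{T+1}^2}.$$

**Lemma 2.** *Suppose that $\mathbf m_t\ge\frac12\mathbf 1$ always holds, that $2^{-T}\le\gamma$, and that $k\ge k_0$. For every randomized algorithm making at most $(1-\xi)T$ queries, there is an SCM with weight vectors $\mathbf m_1,\dots,\mathbf m_T$ as above such that*
$$1-\gamma\le\mathrm{OPT}\le1,\qquad \mathbb EF(\hat{\mathbf x})\le1-\pi_T(1-\sigma)+3\gamma.$$
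*Its gradient is $(Nk_0/k)$-Lipschitz. If $J=1$, a set of size $k$ has value at least $1-\gamma$.*

*Proof.* **Activations.** Draw $r_t$ uniformly from $[h_t/2,h_t]$, independently for each $t$ and independently of the chains. Let $\Theta_t=\{1\pm r_1\pm\dots\pm r_t\}$, with $\Theta_0=\{1\}$. Define
$$\phi_t(u)=\mathbb E_{\theta,\omega}\min\{u,\theta+\omega\},\qquad F(\mathbf x)=\sum_t\pi_t\,\phi_t(\sigma\,\mathbf m_t\cdot\mathbf x/k),$$
where $\theta$ is uniform on $\Theta_t$ and $\omega$ is independent and uniform on $[-h_{T+1},h_{T+1}]$.

Each $\phi_t$ is a valid activation, with $\phi_t(u)\le\min\{u,1\}$ and $\phi_t(1)\ge1-\gamma$. Its derivative is $1/(2h_{T+1})$-Lipschitz. Since $\|\mathbf m_t\|_\infty\le3/\mu$, the gradient of $F$ has Lipschitz constant at most $9n/(2\mu^2k^2h_{T+1})\le Nk_0/k$.

We need two facts about the activations.

*(i) On each component of $\{u\ge0:\operatorname{dist}(u,\Theta_t)>2h_{t+1}\}$, all $\phi_s$ with $s\ge t$ equal one affine function, determined by $\Theta_t$.*

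Indeed, the later signs and $\omega$ move a point of $\Theta_t$ by less than $2h_{t+1}$, and this displacement has mean zero. The point never crosses $u$, so the expected minimum is unchanged.

*(ii) For fixed $u$ and $r_1,\dots,r_{t-1}$, we have $\Pr[\operatorname{dist}(u,\Theta_t)\le3h_{t+1}]\le12/R$.*

The event requires a point $\theta\in\Theta_{t-1}$ with $\big||u-\theta|-r_t\big|\le3h_{t+1}$, and hence $|u-\theta|\le2h_t$. Two points of $\Theta_{t-1}$ whose signs first differ at level $s$ are at least $h_s-4h_{s+1}>4h_t$ apart. So there is at most one candidate $\theta$. The variable $r_t$, which has density $2/h_t$, must then fall in a fixed interval of length $6h_{t+1}$.

**A simulated oracle.** Fix the algorithm's random bits. We may assume that it respects its query bound, queries the cube and outputs a feasible point, whatever answers it receives. Let $\mathcal F_t$ be generated by the first $t$ chain levels and $r_1,\dots,r_t$.

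The simulator keeps a current level $t$, initially zero. Given a query $\mathbf x$, it computes $u=\sigma\|\mathbf x\|_1/k$. It then examines levels $t+1,t+2,\dots,T-1$ until it finds a level $t'$ with $\operatorname{dist}(u,\Theta_{t'})>3h_{t'+1}$. If there is none, it aborts and the output is defined to be $\mathbf 0$.

Otherwise, let $\psi$ be the affine function from (i) at level $t'$, on the component that contains $u$. The simulator returns the value and gradient at $\mathbf x$ of
$$\mathbf y\longmapsto\sum_{s<t'}\pi_s\phi_s(\sigma\,\mathbf m_s\cdot\mathbf y/k)+\Pi_{t'}\,\psi\big(\sigma(\mathbf 1+a\mathbf v_{t'})\cdot\mathbf y/k\big),\tag{6}$$
and sets its current level to $t'$. This answer uses only information in $\mathcal F_{t'}$. The successive current levels are therefore stopping times, and a query made at level $t$ is determined by $\mathcal F_t$.

The simulated output $\tilde{\mathbf x}$ is $\mathcal F_{T-1}$-measurable, so $\mathbb E[\mathbf v_T\cdot\tilde{\mathbf x}]=0$. Bounding $\phi_t\le1$ for $t<T$ and $\phi_T(u)\le u$ gives
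$$\mathbb EF(\tilde{\mathbf x})\le1-\pi_T+\pi_T\sigma.\tag{7}$$

**Aborting is unlikely.** An abort requires at least $\xi T$ levels to be examined without stopping. By (ii), this happens at level $s$ with probability at most $12/R$, conditionally on $\mathcal F_{s-1}$. A union bound over sets of levels bounds the abort probability by $2^T(12/R)^{\xi T}=2^{-T}\le\gamma$.

**The answers are likely to be exact.** Consider a query $\mathbf x$ made at level $t$. If $u>4$, every argument $\sigma\mathbf m_s\cdot\mathbf x/k$ exceeds $2$. All activations are constant there, and (6) is exact.

Otherwise $\|\mathbf x\|_1\le4k/\sigma$. For $s>t$ we then have $\mathbb E[(\mathbf v_s\cdot\mathbf x)^2\mid\mathcal F_{s-1}]\le4k/\sigma$, and Chebyshev's inequality gives
$$\Pr\Big[|\mathbf v_s\cdot\mathbf x|>\frac{k\mu h_{T+1}}{2\sigma}\ \Big|\ \mathcal F_{s-1}\Big]\le\frac{16}{k\mu^2h_{T+1}^2}\le\frac\gamma{T^2}.$$
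There are at most $T^2$ pairs of a query and a level. With probability at least $1-\gamma$, none of these deviations occurs.

In that case the argument of each term $s>t$ is within $h_{T+1}$ of $u$. For $s\ge t'$, it lies in the same component as $u$ in (i). By (i) and (2), the function (6) agrees with $F$ near $\mathbf x$, and the answer is exact.

The real and simulated runs thus coincide with probability at least $1-2\gamma$. Since $0\le F\le1$, the real output satisfies (7) with an added $2\gamma$. This remains true after averaging over the algorithm's random bits.

**The optimum.** The size of each block's core is binomial with mean at least $2k/J$. By Chebyshev's inequality, all cores have at least $k/J$ items, except with probability $2J^2/k\le\gamma$.

On that event, let $\mathbf x^*\in\mathcal P$ put mass $k/J$ on each core, choosing it integral if $J=1$. Then $\mathbf v_t\cdot\mathbf x^*=k/J$ for every $t\le T$. Every argument equals one, so $F(\mathbf x^*)\ge1-\gamma$.

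Conditioning on this event raises the algorithm's expected value by at most $\gamma$. Some instance in the event therefore satisfies the lemma. □

To prove Theorem 1(b), use the parameters (4) with $J=1$, $\xi=\zeta/2$ and $\gamma=\alpha$. Then $k_0=e^{O_\zeta(T)}=N^{o(1)}\le k$, and (5) gives the conditions on $\beta$ and on the number of queries. Since $\sigma\le\alpha$, Lemma 2 yields $\mathbb EF(\hat{\mathbf x})\le5\alpha$, while some set has value at least $1/2$. Finally, $|V|=T\le\ln N$ and $\rho\ge\alpha^2/(6T)\ge(\ln N)^{-2}$. □

## Appendix B: Proof of Theorem 2

We apply Lemma 2 with
$$J=\lfloor(30\varepsilon)^{-1/2}\rfloor\ge2,\quad D=\lfloor\ell(N)/2\rfloor,\quad \beta=D+1,\quad a=\frac1{8J},\quad \xi=\frac12,\quad \gamma=\frac1{200J^2}.$$
For large $N$ we have $\beta^D\le\sqrt N\le N/4$ and $2^{-JD}\le\gamma$.

Let $\pi_T=1/2$. Divide weight $1/4$ equally among the *junctions* $t=D,2D,\dots,(J-1)D$, and divide the remaining $1/4$ equally among the other indices.

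At a junction, $\mathbf v_t$ and $\mathbf v_{t+1}$ have disjoint supports. The bracket in (1) is then at least $-\mathbf 1$, and $a/\pi_t\le1/2$. At every other index, (3) applies and $a/(\pi_tD)\le1/2$. Hence $\mathbf m_t\ge\frac12\mathbf 1$ for all $t$.

We have $k_0=e^{O(T)}$ and $T=\Theta(\varepsilon^{-1/2}\ell(N))$. For a suitable $C$, the hypothesis gives $k\ge Nk_0$, so the gradient is $1$-Lipschitz. By Lemma 2, an algorithm making at most $T/2$ queries has expected ratio at most
$$\frac{1-1/(18J^2)+3\gamma}{1-\gamma}<1-\frac1{30J^2}\le1-\varepsilon.\qquad\square$$

## Appendix C: Proof of Lemma 1

Every rate satisfies $d_j\le\eta^2/K$, so $s_j\le\eta$ and all points stay in the cube. Line 2 adds cost at most $\eta K^{-H}N\le\eta$. From line 2 onward,
$$d_j\le\eta x_j,\tag{8}$$
because an accepted long step adds $Kd_j/\eta$ to $x_j$ and multiplies $d_j$ by at most $K$.

**Part (a).** Let $\mathbf x'$ be the point just after $j$ is accepted. By concavity, the gain is at least $s_j\nabla_jF(\mathbf x')$. The point $\mathbf x'$ lies below both the query point and $\mathbf x^{\rm out}$, which proves the claim.

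**Part (b).** Write $\mathbf x=\mathbf x^{\rm out}$ and suppose $x_j<1-\eta$. If $j$ was rejected in a short step, then (8) shows that the query point was at most $(1+\eta)\mathbf x$, and the claim follows.

Otherwise $j$ stayed in $A$ throughout. After $\lceil H/b\rceil$ phases without a rejection, its rate is $\eta^2/K$. Each further such phase adds at least $\eta$ to $x_j$, so there are at most $1/\eta$ of them. Thus $j$ was rejected in a long step in $r\ge3K/\eta^3$ different phases.

For each phase $p$, let $\mathbf d^p$ contain the end-of-phase rates of the items that were in $A$ when the phase began, and zeros elsewhere. Each such rate is added in the short step, unless the item leaves $A$ during that phase. An item leaves only once, so (8) gives $\sum_p\mathbf d^p\le2\mathbf x$.

Every query in phase $p$ is at most $\mathbf x+(K/\eta)\mathbf d^p$. For a fixed term $i$, the inequality
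$$(K/\eta)\,\mathbf m_i\cdot\mathbf d^p>\eta\,\mathbf m_i\cdot\mathbf x$$
can hold in at most $2K/\eta^2$ phases. In all other phases, the slope of term $i$ at each query is at least its slope at $(1+\eta)\mathbf x$.

Choose one rejecting query from each of the $r$ phases, and sum the $j$th gradient coordinates term by term. This gives
$$r\tau c_j\ge(r-2K/\eta^2)\,\nabla_jF((1+\eta)\mathbf x).$$
Finally, $r/(r-2K/\eta^2)\le1/(1-2\eta/3)\le1+\eta$. □

## Appendix D: Proof of Theorem 3

Let $\mathbf x^*$ maximize $F$ on $\mathcal P$. Suppose $\mathbf y$ is positive, and every $j$ has $y_j\ge1$ or $\nabla_jF(\mathbf y)\le\tau c_j$. Then
$$\mathrm{OPT}\le F(\mathbf y\vee\mathbf x^*)\le F(\mathbf y)+\nabla F(\mathbf y)\cdot(\mathbf x^*-\mathbf y)_+\le F(\mathbf y)+\tau.\tag{9}$$

### Part (a)

**A coarse estimate.** We begin with a variant of the down-sampling of Balkanski & Singer (2018). Let $Q=e^{\sqrt{\ln N}}$, $q=\lceil\sqrt{\ln N}\rceil$ and $\mathbf w^0=\mathbf 1/N$. For $t<q$, set
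$$w_j^{t+1}=\begin{cases}\min\{1,Qw_j^t\}&\text{if }\nabla_jF(\mathbf w^t)>QF(\mathbf w^t)c_j,\\0&\text{otherwise.}\end{cases}$$
Since $\nabla F(\mathbf w^t)\cdot\mathbf w^t\le F(\mathbf w^t)$, every $\mathbf w^t$ is feasible. Also $\mathbf w^q\in\{0,1\}^n$.

Put $\nu=\max_tF(\mathbf w^t)$. Applying (9) to $\mathbf y=\sum_t\mathbf w^t$ gives
$$\nu\le\mathrm{OPT}\le(q+1+Q)\nu.$$
We may therefore assume $\nu>0$.

**One sweep.** Run Algorithm 1 from $\mathbf 0$ with initial price $\nu$ and
$$\eta=1/50,\qquad K=\max\{2,\ln N/(\ln\ln N)^3\},\qquad b=\lceil\ln\ln N\rceil.$$
The sweep makes $(1+1/b)H+O(bK)=(1+o(1))\ell(N)$ queries.

We tie the price to the value collected so far, in the spirit of Chen et al. (2021). Let $\Delta$ be the sum of the increments accepted since the price was last set. As soon as $\mathbf c\cdot\Delta\ge1$, query $F(\Delta)$, set $\tau\leftarrow2F(\Delta)$, record the candidate $\Delta/(1+\eta)$ and reset $\Delta$. The candidate is feasible, because one acceptance costs at most $\eta$. The final $\Delta$ and all the $\mathbf w^t$ are also candidates. Return the best candidate, and call its value $\hat\nu$.

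At a price change, subadditivity and Lemma 1(a) give
$$F(\Delta)\ge F(\mathbf x)-F(\mathbf x-\Delta)\ge\tau_{\rm old}.$$
So the price at least doubles. It never exceeds $2.04\hat\nu\le2.04\,\mathrm{OPT}$. Hence there are $O(\sqrt{\ln N})$ changes, and the queries outside the sweep number $O(\sqrt{\ln N})=o(\ell(N))$.

The inequality $F(\mathbf x-\Delta)\le\tau$ holds throughout. It holds initially because line 2 produces a point below $\mathbf w^0$. It is preserved at a price change because $F(\mathbf x)\le\tau_{\rm old}+F(\Delta)\le\tau_{\rm new}$.

At the end, therefore, $F(\mathbf x^{\rm out})\le\tau+\hat\nu\le3.04\hat\nu$. Lemma 1(b) and (9), with $\mathbf y=1.04\,\mathbf x^{\rm out}$, give
$$\mathrm{OPT}\le(1.04\cdot3.04+1.02\cdot2.04)\hat\nu<6\hat\nu.\qquad\square$$

### Part (b)

Using part (a), scale $F$ so that $1/6\le\mathrm{OPT}\le1$. It suffices to obtain additive error $19\varepsilon$ when $M=1/\varepsilon\ge4$ is an integer. Put $E(\mathbf x)=1+\mathbf c\cdot\mathbf x$. On the cube we have $F\le E$, since $\mathbf x/E(\mathbf x)$ is feasible.

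**Smoothing along rays.** Let $\delta=\varepsilon^2$ and $\lambda=1-\delta$, and define
$$G(\mathbf x)=\varepsilon\sum_{r=0}^{M-1}F(\lambda^r\mathbf x),\qquad \Gamma(\mathbf x)=G(\mathbf x)-G(\lambda\mathbf x)=\varepsilon\big(F(\mathbf x)-F(\lambda^M\mathbf x)\big).$$
The function $G$ is again the extension of an SCM, and one query to $G$ costs $M$ queries to $F$. We have $(1-\varepsilon)F\le G\le F$ and $0\le\Gamma\le\delta G$. Since $F(\lambda^{M-2}\mathbf x)\le F(\lambda^M\mathbf x)+2\delta F(\mathbf x)$, we also have
$$\Gamma(\lambda^{-2}\mathbf x)\ge\Gamma(\mathbf x)-2\varepsilon\delta F(\mathbf x).\tag{10}$$

**A fixed price.** Fix $\tau\in[0,1]$ and put $L(\mathbf x)=G(\mathbf x)-\tau\,\mathbf c\cdot\mathbf x$. Start with $\mathbf x^0=\mathbf 0$. Obtain $\mathbf x^t$ by running Algorithm 1 on $G$ from $\lambda\mathbf x^{t-1}$, with price $\tau$ and
$$\eta=\varepsilon^3,\qquad b=1,\qquad K=\max\{2,\sqrt{\ln N}\}.$$

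Write $\mathbf x=\mathbf x^t$, $E=E(\mathbf x)$, $\mathbf y=\mathbf x/\lambda$ and $\mathbf g=\nabla G(\mathbf y)$. The point $\mathbf y\ge(1+\eta)\mathbf x$ is used only in the analysis. Let
$$\Sigma=\sum_{j:\,x_j\ge1-\eta}(g_j-\tau c_j)_+.$$
Each coordinate in this sum rose by at least $\delta-\eta=\delta(1-\varepsilon)$ during the sweep. Line 2 adds cost at most $\eta$ and gains at least $g_j$ per unit of coordinate $j$. Together with Lemma 1(a), this gives
$$L(\mathbf x)-L(\lambda\mathbf x^{t-1})\ge\delta(1-\varepsilon)\Sigma-\eta.\tag{11}$$

By Lemma 1(b) and concavity,
$$\Sigma\ge\mathbf g\cdot\mathbf x^*-\tau-\eta\ge G(\mathbf x^*)-G(\mathbf y)+\mathbf g\cdot\mathbf y-\tau-\eta.$$
Here $G(\mathbf x^*)\ge\mathrm{OPT}-\varepsilon$ and $G(\mathbf y)\le G(\mathbf x)+\varepsilon E$. The supergradient inequality between $\mathbf y$ and $\mathbf y/\lambda$, followed by (10), gives
$$\mathbf g\cdot\mathbf y\ge(\lambda/\delta)\,\Gamma(\lambda^{-2}\mathbf x)\ge\Gamma(\mathbf x)/\delta-3\varepsilon E.$$
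Thus $\Sigma\ge X-6\varepsilon E$, where $X=\mathrm{OPT}-\tau-G(\mathbf x)+\Gamma(\mathbf x)/\delta\le1$. The right side of (11) is then at least $\delta(X-8\varepsilon E)$.

Subtracting the identity $L(\mathbf x)-L(\lambda\mathbf x)=\Gamma(\mathbf x)-\delta\tau\,\mathbf c\cdot\mathbf x$ from (11), we obtain
$$L(\lambda\mathbf x^t)-L(\lambda\mathbf x^{t-1})\ge\delta\big(\mathrm{OPT}-\tau-L(\mathbf x^t)-8\varepsilon E(\mathbf x^t)\big).\tag{12}$$

Some $t$ with $1\le t\le\varepsilon^{-3}$ satisfies $L(\mathbf x^t)+9\varepsilon E(\mathbf x^t)\ge\mathrm{OPT}-\tau$. Otherwise each increment in (12) is at least $\varepsilon^3$, so $L(\lambda\mathbf x^t)\ge1$ at $t=\varepsilon^{-3}$. This would contradict $L(\lambda\mathbf x^t)\le L(\mathbf x^t)+\delta\,\mathbf c\cdot\mathbf x^t<1$.

Let $\mathbf x_\tau$ maximize $L+9\varepsilon E$ among these iterates. Then
$$F(\mathbf x_\tau)\ge\mathrm{OPT}+\tau(\mathbf c\cdot\mathbf x_\tau-1)-9\varepsilon(1+\mathbf c\cdot\mathbf x_\tau).\tag{13}$$

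**Meeting the budget.** Compute $\mathbf x_\tau$ for $\tau=\varepsilon,2\varepsilon,\dots,1-\varepsilon$. Inequality (13) also holds for the point $\mathbf 1$ at price $0$ and for the point $\mathbf 0$ at price $1$. These two points have costs $N>1$ and $0$.

Hence two consecutive prices satisfy $\mathbf c\cdot\mathbf x_\tau\ge1\ge\mathbf c\cdot\mathbf x_{\tau+\varepsilon}$. Return a convex combination of these two points with cost one. By concavity and (13), its value is at least $\mathrm{OPT}-19\varepsilon$.

There are at most $\varepsilon^{-4}$ sweeps, each making $O(\ell(N)+\varepsilon^{-9}\sqrt{\ln N})$ queries to $G$. The total number of queries to $F$ is
$$O\big(\varepsilon^{-5}\ell(N)+\varepsilon^{-14}\sqrt{\ln N}\big)=\varepsilon^{-O(1)}\ell(N).\qquad\square$$
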